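# Enforcing Separation of Duty with Negative Permissions Alone: Almost Linearly Many Roles Suffice for Every Fixed Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**—Negative permissions were brought into role mining so that roles could carry separation of duty (SoD) constraints. This is easy for two mutually exclusive permissions. We study the general cardinality constraint, that no user may hold more than $t$ of $n$ permissions. A catalog of roles enforces it if, with denials overriding grants, the permission sets produced by all possible role assignments are exactly the sets of size at most $t$. The direct catalog has order $n^t$ roles. We prove that $n^{1+o(1)}$ roles suffice for every fixed $t$, by an explicit construction with $n\cdot 2^{O(\sqrt{t^3\log n\log\log n})}$ roles. Linearly many suffice only for $t\le 2$: every fixed $t\ge3$ requires $\Omega(n(\log n)^{1-2/t})$. As a consequence, any ordinary decomposition of compliant user-permission data into $k$ roles can be turned, in polynomial time, into one with $k^{1+o(1)}$ roles that no assignment can combine into a violation. This assumes that the limits, and the number of constraints met by each role, are bounded by constants. We show that neither assumption can be dropped.

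**Index Terms**—RBAC, separation of duty, negative permissions, role mining, EBMD, perfect hashing.

## 1 Introduction

Separation of duty is a basic requirement of role-based access control (RBAC) [14]. It is normally enforced by a checker that inspects the roles of a user and rejects an assignment that would break a constraint [5], [9]. Lu, Vaidya, Atluri, and Hong [10] proposed placing the constraints inside the roles. Their *rich roles* deny some permissions while granting others, and a denial overrides any grant. To keep two permissions apart, each role that grants one of them denies the other. No checker is then needed, even if several administrators assign roles independently.

That recipe covers pairs. The static constraints of the NIST model [6] are more general: they name a set and limit how many of its members one user may have. Whether negative permissions are an economical way to model SoD therefore depends on the following question.

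> *How many rich roles are needed so that any $t$ of $n$ permissions can be given to a user, while no combination of roles gives $t+1$?*

**A toy example.** Suppose a user may hold any two of "Request," "Approve," "Pay," and "Audit," but never three. No pair is exclusive, so the pairwise recipe does not apply. The six roles in Fig. 1 solve the problem. Each role grants one permission and denies everything on one side of it. Any pair can be obtained: for instance, $r_2$ and $r_5$ give "Approve" and "Pay." No triple can, since the role granting its middle permission denies one of the other two.

| | Request | Approve | Pay | Audit |
|---|---|---|---|---|
| $r_1$ | 1 | 0 | 0 | 0 |
| $r_2$ | −1 | 1 | 0 | 0 |
| $r_3$ | 0 | 1 | −1 | −1 |
| $r_4$ | −1 | −1 | 1 | 0 |
| $r_5$ | 0 | 0 | 1 | −1 |
| $r_6$ | 0 | 0 | 0 | 1 |

Fig. 1. Rich roles enforcing "at most two of four."

**The difficulty.** For general $t$, one can create a role for each allowed set, granting that set and denying all else. This takes $\Theta(n^t)$ roles for fixed $t$. Hashing looks more promising. Hash the permissions into $t$ buckets, and let the role for a permission deny the rest of its bucket. A few hash functions suffice to separate every $t$-set. However, a user may receive roles built from *different* hash functions. If $t=2$ and the hash functions are the bits of a permission's name, the permissions 100, 010, and 001 can each use the bit on which it is alone, and the user obtains all three. A role can deny permissions but not other roles, so it cannot insist on a common hash function.

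We overcome this as follows. If two permissions collide under the hash function of one role, their difference reveals a short list containing that function. The roles of the colliding permissions are made to respect every function on the list. They then partition the user's permissions strictly more finely than the first role does. The finest partition can therefore have no collision.

Our contribution is threefold. First, we determine the exponent of the problem: it is 1 for every fixed $t$ (Theorem 4). The result extends to overlapping constraints and to policies on labeled permissions (Theorems 5 and 7). Second, we show that ordinary mined roles can be made safe at subpolynomial overhead, when the limits and the number of constraints per role are bounded (Theorem 6). Third, we prove lower bounds in the number of permissions, the limit, and the overlap of constraints (Theorems 1–3). Table 1 summarizes the bounds. They are asymptotic, and we make no claim about savings at the sizes of current deployments.

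TABLE 1. Number of rich roles needed for enforcement

| Setting | Lower bound | Upper bound |
|---|---|---|
| One constraint, $t\le2$ | $n/2$ | $2n$ |
| One constraint, fixed $t\ge3$ | $\Omega(n(\log n)^{1-2/t})$ | $n\,2^{O(\sqrt{\log n\log\log n})}$ |
| One constraint, growing $t<n/2$ | $2^{\Omega(t/\log t)}$ | $n\,2^{O(\sqrt{t^3\log n\log\log n})}$ |
| Limits at most $t$, each permission in at most $\Delta$ constraints | $2^{\Delta/3}$ for some policy with $t=2$, $n=3\Delta$ | $n\,2^{O(\Delta\sqrt{t^3\log n\log\log n})}$ |

## 2 Rich Roles and Enforcement

Permissions are identified with the integers in $[n]=\{1,\dots,n\}$. Logarithms are to base 2.

**Definition 1 (Rich role [10]).** *A rich role is a pair $r=(P_r^+,P_r^-)$ of disjoint subsets of $[n]$. It grants $P_r^+$ and denies $P_r^-$. It tolerates a set if it denies no member of that set. A user assigned a set $S$ of roles has the effective permissions*
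$$\mathrm{eff}(S)=\bigcup_{r\in S}P_r^+\ \setminus\ \bigcup_{r\in S}P_r^- .$$

A *catalog* is a set of rich roles. It can be written as a matrix $PA$ with entries in $\{-1,0,1\}$, as in Fig. 1. An extended Boolean matrix decomposition (EBMD) $UPA=UA\odot PA$ states that each row of the user-permission matrix $UPA$ is the effective set of the roles selected by the corresponding row of the Boolean matrix $UA$. When there are no denials, this is the ordinary Boolean decomposition $UPA=UA\otimes PA$.

**Definition 2 (Policy).** *A constraint is a pair $(C,t)$, where $C\subseteq[n]$ and the limit $t$ is a positive integer. A policy is a set of constraints. A set $W\subseteq [n]$ is compliant if $|W\cap C|\le t$ for every constraint $(C,t)$. The degree of a policy is the largest number of constraints containing one permission.*

**Definition 3 (Enforcement).** *A catalog is safe if $\mathrm{eff}(S)$ is compliant for every subset $S$ of the catalog. It is complete if every compliant set equals $\mathrm{eff}(S)$ for some such $S$. It enforces the policy if it is both safe and complete.*

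Safety concerns all subsets of the catalog. It therefore survives mistaken assignments, the merging of two users' roles, and the activation of only some roles in a session.

The other form of negative authorization in [10], the negative assignment of an ordinary role, cannot provide this guarantee. If every permission is granted by some ordinary role, then assigning all roles positively gives every permission.

## 3 Problems

### 3.1 Primary Problems

**Problem 1 (Limit enforcement).** *For $1\le t<n$, determine the minimum size $\rho(n,t)$ of a catalog enforcing the single constraint $([n],t)$.*

**Problem 2 (Policy enforcement).** *Given a policy, find a small catalog that enforces it.*

**Problem 3 (Safe role mining).** *Given a policy and a matrix $UPA$ with compliant rows, find a decomposition $UPA=UA\odot PA$ in which $PA$ is a small safe catalog.*

### 3.2 A Common Subproblem

All three problems depend on which sets the roles granting a given permission tolerate.

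**Definition 4 (Guard system).** *A guard system on a set $V$ with limit $t$ gives each $v\in V$ a family of subsets of $V$ containing $v$, called the guards of $v$, such that:*

- *(G1) If $v\in W\subseteq V$ and $|W|\le t$, then some guard of $v$ contains $W$.*
- *(G2) If every member of a set $E\subseteq V$ has a guard containing $E$, then $|E|\le t$.*

*Its width is the largest number of guards of one element. We write $K(n,t)$ for the minimum width when $|V|=n$.*

Intersecting all guards with a subset of $V$ gives a guard system on that subset, of no greater width. We call it the *restriction*.

**Lemma 1.** *For $1\le t<n$,*
$$K(n,t)\le\rho(n,t)\le nK(n,t)\qquad\text{and}\qquad \rho(n,t)\ge \frac{n}{2t}\,K(\lceil n/2\rceil,t).$$

**Proof.** Given a guard system, create the role $(\{v\},[n]\setminus X)$ for each $v$ and each guard $X$ of $v$. Let $|W|\le t$. By (G1), each $v\in W$ has a role tolerating $W$, and these roles have effective set $W$. Conversely, each member of an effective set $E$ is granted by a role tolerating $E$, so (G2) gives $|E|\le t$. Hence $\rho(n,t)\le nK(n,t)$.

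Now take an enforcing catalog of size $\rho=\rho(n,t)$. Let the guards of $v$ be the sets $[n]\setminus P_r^-$ for the roles $r$ granting $v$. Completeness gives (G1). If each member of $E$ is granted by a role tolerating $E$, then the effective set of these roles contains $E$. Thus safety gives (G2), and $K(n,t)\le\rho$.

Since a role can be assigned alone, it grants at most $t$ permissions. There are therefore at most $t\rho$ guards in total, and at least $\lceil n/2\rceil$ permissions have at most $2t\rho/n$ guards each. Restricting to these permissions proves the last inequality. □

## 4 Catalog Size Analysis

This section gives the lower bounds. We start with the dependence on $n$. The argument follows Shelah's pigeonhole proof of the cube lemma [16].

**Theorem 1.** *For $t\in\{1,2\}$, we have $n/t\le\rho(n,t)\le tn$. For every fixed $t\ge3$,*
$$\rho(n,t)=\Omega\big(n(\log n)^{1-2/t}\big).$$

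**Proof.** Every permission must be granted by some role, and a role grants at most $t$. Hence $\rho(n,t)\ge n/t$. For $t=1$, give $v$ the single guard $\{v\}$. For $t=2$, give it the guards $\{u:u\le v\}$ and $\{u:u\ge v\}$. Then (G1) holds, and (G2) holds because a middle element of a set has no guard containing that set.

Fix $t\ge3$ and a guard system of width $K$ on $[n]$. By Lemma 1, it suffices to show that $K=\Omega((\log n)^{1-2/t})$. We may assume that $n$ is large and $K\le(\log n)^{1-2/t}$.

Choose a set $A$ of $m=\lfloor(\log n)/(2K)\rfloor$ permissions, and note that $m\to\infty$. The members of $A$ have at most $Km$ guards in total, and $2^{Km}\le\sqrt n<n-m$. So there are distinct $b,b'\notin A$ that belong to exactly the same ones among these guards.

For each $(t-2)$-subset $T$ of $A$, use (G1) to choose a guard of $b$ and a guard of $b'$, both containing $T\cup\{b,b'\}$. Suppose that distinct subsets $T,T'$ receive the same pair of guards. Choose $S\subseteq T\cup T'$ with $|S|=t-1$, and let $E=S\cup\{b,b'\}$. The chosen guards of $b$ and $b'$ contain $E$. Each $a\in S$ has a guard containing the $t$-set $S\cup\{b\}$, and this guard also contains $b'$. Since $|E|=t+1$, this contradicts (G2).

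Distinct subsets therefore receive distinct pairs, and
$$K^2\ge\binom m{t-2}=\Omega\big((\log n/K)^{t-2}\big).$$
Thus $K^t=\Omega((\log n)^{t-2})$. □

We next consider large limits. The random process in the proof is that of the satisfiability coding lemma of Paturi, Pudlák, and Zane [12].

**Theorem 2.** *There is an absolute constant $c>0$ such that $\rho(n,t)\ge2^{ct/\log t}$ for all sufficiently large $t$ and all $n\ge2t+1$.*

**Proof.** By Lemma 1 and restriction, there is a guard system of width $K\le\rho(n,t)$ on a set $V$ of size $2t+1$. Put $h=2(2t+1)(t+1)$.

By (G2), each $(t+1)$-subset of $V$ has a member none of whose guards contains that subset. Some $v$ is such a member for at least
$$\frac1{2t+1}\binom{2t+1}{t+1}=\frac1{t+1}\binom{2t}t\ge\frac{2\cdot4^t}h$$
subsets. Removing $v$ from these gives a family $\mathcal U$ of $t$-subsets of $V'=V\setminus\{v\}$. Let $\mathcal F$ consist of the complements in $V$ of the guards of $v$. Every $U\in\mathcal U$ has two properties:

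1. $U$ meets every $D\in\mathcal F$.
2. For each $u\in U$, some $D\in\mathcal F$ satisfies $D\cap U=\{u\}$.

The first holds by the choice of $\mathcal U$. The second follows from the first and from (G1) applied to $(U\setminus\{u\})\cup\{v\}$.

Let $w=\lfloor t/\log h\rfloor\ge1$. Call $D\in\mathcal F$ *short* if $|D|\le w$, and *long* otherwise. A long set of size $d$ meets exactly $d\,2^{2t-d}\le w\,2^{2t-w}$ subsets of $V'$ in a single element. Let $\mathcal U'$ consist of the members of $\mathcal U$ that meet no long set in a single element. Then
$$|\mathcal U\setminus\mathcal U'|\le Kw\,2^{2t-w}.\tag{1}$$

To bound $|\mathcal U'|$, build a random subset of $V'$ by scanning $V'$ in a uniformly random order. If the current element is the last element of a short set from which nothing has been taken, we are *forced* to take it. Otherwise we take it with probability $1/2$.

Fix $U\in\mathcal U'$. By property 1, a forced step agrees with $U$ whenever all earlier steps do. For a given order, the process thus outputs $U$ with probability $2^{F-2t}$, where $F$ counts the forced steps on the way to $U$. Property 2 holds for $U$ with short sets. Each $u\in U$ is therefore forced with probability at least $1/w$ over the order, and $\mathbb E F\ge t/w\ge\log h$. By convexity, $U$ is output with probability at least $h/4^t$. Hence $|\mathcal U'|\le4^t/h$.

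It follows that $|\mathcal U\setminus\mathcal U'|\ge4^t/h$. By (1), $K\ge2^w/(hw)=2^{\Omega(t/\log t)}$. □

Finally, overlap among constraints is costly even when all limits are small.

**Theorem 3.** *For every $\Delta\ge1$, there is a policy of degree $\Delta$ on $3\Delta$ permissions, with all constraints of the form "at most two of these three," such that every enforcing catalog has at least $2^{\Delta/3}$ roles.*

**Proof.** Let the permissions be three disjoint copies of $\mathbb Z_\Delta$. Impose limit 2 on each triple $\{a,b,c\}$ that has one element in each copy and satisfies $a+b+c=0$. There are $\Delta^2$ triples. Each permission lies in $\Delta$ of them, and two triples share at most one permission.

Take an enforcing catalog. By safety, each triple $T$ has a member $v$ such that no role granting $v$ tolerates $T$. Call $v$ responsible for $T$. Some $v$ is responsible for $d\ge\Delta/3$ triples.

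Form a set $W$ from $v$ and one further member of each of these $d$ triples. The only element of $W$ in the copy of $v$ is $v$ itself, so a triple contained in $W$ would pass through $v$. But $W$ has at most two members of any such triple. Hence $W$ is compliant, and some role granting $v$ tolerates it.

There are $2^d$ choices of $W$. The union of any two contains a triple for which $v$ is responsible, so they require different roles. □

## 5 Algorithms

### 5.1 Limit Enforcement

The following is our main result.

**Theorem 4.** *There is an absolute constant $c_0$ such that, for all $n\ge4$ and $t\ge1$, there is an explicit guard system on $[n]$ with limit $t$ and width at most*
$$\kappa(n,t)=2^{c_0\sqrt{t^3\log n\log\log n}}.$$
*Given $v\in W$ with $|W|\le t$, a guard of $v$ containing $W$ can be found in polynomial time. In particular, $\rho(n,t)=n^{1+o(1)}$ for every fixed $t$, and more generally whenever $t=o((\log n/\log\log n)^{1/3})$.*

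The case $t=1$ was treated in Theorem 1, so assume $t\ge2$. Let $N=\lceil\log n\rceil$ and $R=t^2N$. Let $s$ be a positive integer, to be chosen later. We use two sequences of primes:

- $p_1<\dots<p_R$ are the first $R$ primes.
- $q_1<\dots<q_R$ are the first $R$ primes that are at least $n^{1/s}$.

The sequences may overlap. By Chebyshev's estimates, there is an absolute constant $c_1$ such that $[z,c_1z]$ contains at least $\sqrt z$ primes for every $z\ge1$. Hence
$$p_R\le c_1R^2,\qquad q_R\le c_1R^2n^{1/s}.\tag{2}$$

The primes $p_i$ serve as hash functions, as in [7]. The prime $q_i$ serves to identify the index $i$. For distinct $u,v\in[n]$, define the *collision list*
$$B(u,v)=\{j\in[R]:q_j\text{ divides }u-v\}.$$

**Lemma 2.** *(a) Every collision list has at most $s-1$ members. (b) If $W\subseteq[n]$ and $|W|\le t$, then for some $i\in[R]$ the members of $W$ are distinct modulo $p_i$.*

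**Proof.** A product of $s$ of the primes $q_j$ is at least $n>|u-v|$, which proves (a). Each nonzero difference of members of $W$ has fewer than $N$ prime factors. Fewer than $R$ primes therefore divide any such difference, which proves (b). □

**Definition 5 (Descriptor).** *A descriptor for $v\in[n]$ is a triple $(i,\Gamma,Z)$ with the following parts.*

- *An index $i\in[R]$.*
- *A set $\Gamma\subseteq[R]$ with $|\Gamma|\le(t-1)(s-1)$.*
- *A set $Z$ of at most $t-1$ residues modulo*
$$M=p_i\,q_i\prod_{j\in\Gamma}p_j,$$
*such that $v$ and the members of $Z$ are all distinct modulo $p_i$.*

*The guard defined by the descriptor is*
$$X=\{v\}\cup\{u\in[n]\setminus\{v\}:\ B(u,v)\subseteq\Gamma\ \text{ and }\ (u\bmod M)\in Z\}.$$

The guards of $v$ are those defined by its descriptors. Algorithm 1 selects one for a given set.

**Algorithm 1.** Guard Selection

**Input:** A set $W\subseteq[n]$ with $|W|\le t$, and $v\in W$.
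**Output:** A descriptor for $v$ whose guard contains $W$.

1. Find the least $i$ such that the members of $W$ are distinct modulo $p_i$.
2. Set $\Gamma=\bigcup_{w\in W\setminus\{v\}}B(w,v)$ and $M=p_iq_i\prod_{j\in\Gamma}p_j$.
3. Set $Z=\{w\bmod M:w\in W\setminus\{v\}\}$.
4. Return $(i,\Gamma,Z)$.

By Lemma 2, the output is a descriptor. Its guard contains $W$ by construction, so (G1) holds. For (G2), we first note that a collision inside a guard is much stronger than it appears.

**Lemma 3.** *Let $X$ be the guard of a descriptor $(i,\Gamma,Z)$ for $v$, with modulus $M$. Then $X$ meets at most $t$ residue classes modulo $p_i$. If $x,y\in X$ are distinct and $x\equiv y\pmod{p_i}$, then neither is $v$, and $x\equiv y\pmod M$.*

**Proof.** Every member of $X\setminus\{v\}$ reduces modulo $M$ to a member of $Z$, and $p_i$ divides $M$. The at most $t$ values consisting of $v$ and the members of $Z$ are distinct modulo $p_i$. This gives the first claim. It also shows that $v$ is alone in its class, and that $x$ and $y$ reduce to the same member of $Z$. □

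The next lemma is the heart of the proof. The descriptors in it are arbitrary and need not come from a common set $W$.

**Lemma 4.** *Let $E\subseteq[n]$ be nonempty. Suppose that each $v\in E$ has a descriptor $(i_v,\Gamma_v,Z_v)$ whose guard contains $E$. Then there is a $v\in E$ such that the members of $E$ are distinct modulo $p_{i_v}$.*

**Proof.** For $v\in E$, let $M_v$ be the modulus of its descriptor. Let $\pi_v$ be the partition of $E$ into residue classes modulo $p_{i_v}$. Choose $v$ so that $\pi_v$ has as many blocks as possible. Suppose that distinct $x,y\in E$ lie in one block of $\pi_v$. We show that $\pi_x$ has more blocks.

By Lemma 3 for the guard of $v$, we have $x\equiv y\pmod{M_v}$. Since $q_{i_v}$ divides $M_v$, it follows that $i_v\in B(y,x)$. The guard of $x$ contains $y$, so $B(y,x)\subseteq\Gamma_x$. Therefore $i_v\in\Gamma_x$, and
$$p_{i_v}\text{ divides }M_x.\tag{3}$$

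Let $a,b$ be distinct members of a block of $\pi_x$. By Lemma 3 for the guard of $x$, we have $a\equiv b\pmod{M_x}$. By (3), $a$ and $b$ lie in one block of $\pi_v$. Thus $\pi_x$ refines $\pi_v$.

The same application of Lemma 3 shows that $\{x\}$ is a block of $\pi_x$. In $\pi_v$, the element $x$ shares a block with $y$. The refinement is therefore strict, contradicting the choice of $v$. □

**Proof of Theorem 4.** We have established (G1). If every member of a nonempty set $E$ has a guard containing $E$, then Lemma 4 provides a guard that contains $E$ and whose prime separates all members of $E$. Lemma 3 then gives $|E|\le t$. This is (G2).

It remains to count the descriptors of one permission. There are at most $R(R+1)^{ts}$ choices of $(i,\Gamma)$. The modulus has at most $(t-1)(s-1)+2\le ts$ prime factors, counted with multiplicity. By (2),
$$M\le n^{1/s}(c_1R^2)^{ts}.$$
For each $(i,\Gamma)$, there are at most $(M+1)^{t-1}$ choices of $Z$. The width $K$ therefore satisfies
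$$\log K\le\frac{tN}{s}+O(t^2s\log R).$$

If $t\log N\le N$, choose $s=\lceil\sqrt{N/(t\log N)}\,\rceil$. Then $\log R=O(\log N)$, and both terms are $O(\sqrt{t^3N\log N})$.

If $t\log N>N$, use a different system, in which the guards of $v$ are all sets of size at most $t$ containing $v$. Conditions (G1) and (G2) are immediate, and $\log K\le tN\le\sqrt{t^3N\log N}$.

Guard selection takes polynomial time in both cases. The statement about $\rho(n,t)$ follows from Lemma 1 and the bound $\rho(n,t)\ge n/t$. □

In the resulting catalog, a user who should hold $W$ receives just $|W|$ roles. A role may deny up to $n-1$ permissions, but its denials are determined by its descriptor. Adding a permission to a user may require replacing that user's other roles.

### 5.2 Policy Enforcement

**Theorem 5.** *Let $n\ge4$. Every policy of degree at most $\Delta$ with limits at most $t$ is enforced by a catalog of at most $n\,\kappa(n,t)^\Delta$ roles. For fixed $t$ and $\Delta$, this is $n^{1+o(1)}$.*

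**Proof.** For each constraint $(C,t_C)$, restrict the system of Theorem 4 with limit $t_C$ to $C$. For each permission $v$, choose in every possible way one guard $X_C$ of $v$ for each constraint containing $v$. For each choice, create the role
$$\Big(\{v\},\ \bigcup_{C\ni v}(C\setminus X_C)\Big).$$
This creates at most $\kappa(n,t)^\Delta$ roles per permission.

Let $W$ be compliant. For each $v\in W$, condition (G1) lets us choose every $X_C$ to contain $W\cap C$. The resulting roles tolerate $W$, so their effective set is $W$.

Conversely, let $E$ be an effective set and fix a constraint $(C,t_C)$. Each $v\in E\cap C$ is granted by a role tolerating $E$. The guard $X_C$ of that role contains $E\cap C$. By (G2), $|E\cap C|\le t_C$. □

### 5.3 Safe Role Mining

We now start from an ordinary decomposition, found by any mining method, and add the denials that make it safe. A role *meets* a constraint $(C,t)$ if it grants a member of $C$.

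**Theorem 6.** *Let $UPA=UA\otimes PA$ be an ordinary decomposition with $k\ge4$ roles. Suppose that all rows of $UPA$ comply with a policy whose limits are at most $t$, and that each role meets at most $\Delta$ constraints. Then one can compute in polynomial time a decomposition $UPA=UA'\odot PA'$ such that:*

1. *The catalog $PA'$ is safe.*
2. *It has at most $k\,\kappa(kt,t)^{t\Delta}$ roles. For fixed $t$ and $\Delta$, this is $k^{1+o(1)}$, regardless of the numbers of users and permissions.*
3. *Each new role grants the same permissions as an original role, and no user has more roles than before.*

**Algorithm 2.** Adding Denials to Mined Roles

**Input:** The ordinary decomposition and the policy.
**Output:** $UA'$ and $PA'$.

1. Discard the roles assigned to no user.
2. For each constraint $(C,t_C)$, let $C'$ be the set of members of $C$ granted by the remaining roles. Identify $C'$ with a subset of $[kt]$, and restrict to it the guard system of Theorem 4 with limit $t_C$.
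3. For each user, with permission set $W$, and each role $P$ assigned to that user:
   - For every constraint $(C,t_C)$ and every $v\in P\cap C$, select a guard $X_{C,v}$ of $v$ containing $W\cap C$.
   - Replace $P$, for this user, by $\big(P,\ \bigcup_{C}\bigcup_{v\in P\cap C}(C'\setminus X_{C,v})\big)$.
4. Let $PA'$ list the distinct roles created, and let $UA'$ record their assignment.

**Proof.** After Step 1, every role is contained in a compliant row. It therefore has at most $t$ members in each constraint set. Thus $|C'|\le kt$, as Step 2 requires. In Step 3, $W\cap C$ is a subset of $C'$ of size at most $t_C$, so the guards exist.

The new roles of a user tolerate $W$ and together grant $W$. Hence $UPA$ is reproduced exactly, and item 3 holds. A new role is determined by an original role and at most $t\Delta$ guards, which gives item 2.

Let $E$ be the effective set of any collection of new roles, and fix a constraint $(C,t_C)$. Then $E\cap C\subseteq C'$. Each $v\in E\cap C$ is granted by a role tolerating $E$, and the guard $X_{C,v}$ of that role contains $E\cap C$. By (G2), $|E\cap C|\le t_C$. This proves item 1.

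The algorithm constructs only the guards that it selects, so it runs in polynomial time. □

The lower bounds of Section 4 apply here too. Let the rows of $UPA$ be all the compliant sets. The $k=n$ singleton roles give an ordinary decomposition, while any safe decomposition is an enforcing catalog. By Theorem 1, the bound $k^{1+o(1)}$ cannot be replaced by $O(k)$ when $t\ge3$. By Theorem 2, unbounded limits can force $2^{\Omega(k/\log k)}$ roles with one constraint. By Theorem 3, unbounded overlap can force $2^{k/9}$ roles with limit 2.

### 5.4 Policies on Labeled Permissions

Lemma 4 also handles rules other than cardinality limits, provided users hold a bounded number of the permissions concerned.

**Theorem 7.** *Fix $t$, and give each permission one of $\ell$ labels. Let $\mathcal D$ be a nonempty family of subsets of $[n]$, each of size at most $t$. Suppose that $\mathcal D$ is closed under taking subsets and that membership in $\mathcal D$ depends only on the multiset of labels. Then there is a catalog of at most $\ell^{t-1}n^{1+o(1)}$ roles whose effective sets are exactly the members of $\mathcal D$.*

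**Proof.** The case $t=1$ is immediate, so let $t\ge2$ and let $n$ be large. For $W\in\mathcal D$ and $v\in W$, run Algorithm 1 to obtain a guard $X$ with modulus $M$. Each $u\in X\setminus\{v\}$ is congruent modulo $M$ to a unique $w(u)\in W\setminus\{v\}$. Put $w(v)=v$. Let $X'$ consist of those $u\in X$ that have the same label as $w(u)$, and create the role $(\{v\},[n]\setminus X')$.

The set $X'$ is determined by $v$, the descriptor, and a label for each member of $Z$. This gives the size bound. Since $W\subseteq X'$, every $W\in\mathcal D$ is an effective set.

Let $E$ be a nonempty effective set. For each member of $E$, choose an assigned role granting it. By Lemma 4, one of these roles has a prime that separates all members of $E$. For that role, $u\mapsto w(u)$ is a label-preserving injection from $E$ into a member of $\mathcal D$. Hence $E\in\mathcal D$. □

For example, let each permission have a positive integer risk score, and let a user's total score be capped by a constant. Theorem 7 enforces this policy with $n^{1+o(1)}$ roles.

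## 6 Related Work

Negative authorizations have long been studied in databases and in RBAC [1], [2]. The role mining problem was formalized by Vaidya et al. [17]. Lu et al. [10] introduced rich roles and EBMD, described the encoding of pairwise exclusions, and gave hardness results and heuristics for fitting an observed matrix. They did not bound the size of a catalog that is safe under all assignments. We know of no earlier analysis of this quantity, and of no earlier bound for general $t$ below that of the direct catalog.

Other work on SoD uses an explicit enforcement mechanism. Crampton [5] studies the specification of constraints and their enforcement by a reference monitor. Li et al. [9] and Chen and Li [3] generate and verify mutual exclusion constraints on roles. Sarana et al. [15] mine roles together with such constraints. Masoumzadeh et al. [11] characterize which policies can be expressed with deny rules under different conflict resolution strategies. Their rules are evaluated on access requests, whereas our concern is the family of permission sets reachable from a catalog.

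The closest mathematical precedent is the work of Conlon, Fox, Lee, and Sudakov [4] on the grid Ramsey problem. That problem asks for an edge coloring of the Cartesian product of two complete graphs in which no rectangle has both pairs of opposite edges colored alike. In their construction, rows receive codewords, and the few positions where two codewords agree determine the coloring between those rows. Our collision lists adapt this idea.

The connection is direct when $t=3$. Identify the rows and columns with disjoint sets of permissions. Color the edge from $(a,b)$ to $(a',b)$ by the indices of a guard of $a$ and a guard of $a'$ containing $\{a,a',b\}$, and color the other edges symmetrically. By (G2), a guard system of width $K$ gives a valid coloring with $K^2$ colors. Enforcement asks for more than such a coloring, since a role tolerates the whole union of the sets it serves, and since the limit is arbitrary. Lemmas 3 and 4 supply these additional properties.

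Hashing by small primes is due to Fredman, Komlós, and Szemerédi [7]. Related hashing ideas appear in depth-three threshold formulas [13] and in propositional encodings of cardinality constraints [8]. Those models have disjunctions or auxiliary variables that can select one hash function for the whole input. A role catalog has no such shared choice.

## 7 Conclusions

For every fixed $t$, negative permissions alone enforce "at most $t$ of $n$" with $n^{1+o(1)}$ roles. Linearly many roles suffice exactly when $t\le2$. With bounded limits and a bounded number of constraints per role, mined roles can be made safe under every assignment at subpolynomial overhead.

Two gaps remain. For fixed $t\ge3$, the number of roles per permission lies between $\Omega((\log n)^{1-2/t})$ and $2^{O(\sqrt{\log n\log\log n})}$, and we have not determined its order. For growing $t<n/2$, polynomial catalogs exist when $t=O((\log n/\log\log n)^{1/3})$ and do not exist when $t/\log t=\omega(\log n)$. The transition between these ranges is open.
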